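# Sharp Limits on the Initial Errors That Profile-Pseudo Likelihood Methods Can Correct

Claude

*Autonomous unpublished manuscript*

**Abstract.** The profile-pseudo likelihood method of Wang et al. (2023) refines an initial community assignment. Its strong consistency theorems require that assignment to be independent of the network, although in practice it is computed from the network. We determine when the guarantee holds uniformly over balanced initial assignments. The model has $n$ nodes in two equal communities, with expected within- and between-community degrees $a>b$ that are of the same order, are $o(n)$, and satisfy $(a-b)^2/(a+b)\gg\log n$. We obtain a sharp criterion for the complete algorithm, including its EM loop. If a fraction $C/(a+b)$ of each community is mislabeled, the threshold for one iteration is $(a-b)^2(a+b)=2Cn$. For fixed $a/b$, this lowers the sufficient degree from order $\sqrt{n\log n}$ to order $n^{1/3}$ and rules out further improvement. We also study the two-block bipartite algorithm with $n$ columns, $N\gg n\log n$ rows of bounded expected degree, and independent initial labels. On one side of an explicit threshold it corrects every column label in one iteration. On the other side it never changes a label.

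## 1 Introduction

Community detection seeks a partition of the nodes of a network into groups with similar connection patterns. Its standard statistical setting is the stochastic block model (SBM; Holland et al., 1983). Since the SBM likelihood is hard to maximize, many procedures begin with a rough partition and refine it. Amini et al. (2013) introduced a pseudo likelihood refinement and proved its weak consistency uniformly over initial labels. Wang et al. (2023) decoupled the row and column labels. The resulting profile-pseudo likelihood algorithm has an ascent property, and they proved that one iteration, with suitable parameter estimates, is strongly consistent.

The latter guarantee is not uniform. It holds for each fixed initial vector, and so does not cover a vector computed from the same edges. Wang et al. (2023) suggest data splitting as a remedy. They also observe that uniformity holds when the initial misclassification ratio is $O(1/(a+b))$ and $a-b\gtrsim\sqrt{n\log n}$, where $a$ and $b$ are the expected within- and between-community degrees. This leaves a wide gap above the logarithmic degree that suffices for a fixed initial vector.

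In this work we close the gap for two equal communities, under Assumption (A) below. We give a necessary and sufficient condition, exact up to a factor $1+o(1)$, for a fixed number $s$ of iterations to recover the communities from every balanced initial vector of a given accuracy. For fixed $a/b$ it has three consequences.

- When the initial error rate vanishes, $s$ iterations correct up to $\{(a-b)/2\}^{2s}$ arbitrary errors per community, and asymptotically no more.
- When the initial error rate is of order $1/(a+b)$, the critical degree is of order $n^{1/(2s+1)}$.
- When the initial error rate is a constant in $(0,1/2)$, the critical degree is of order $n^{1/(2s)}$.

These limits concern a fixed number of iterations. For the bipartite version of the algorithm we find a limit that further iterations cannot overcome. When the rows have bounded expected degree, labels whose overlap with the truth is positive but small are never changed, even if they are independent of the network.

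Our work is related to the literature on refinement. Gao et al. (2017) remove the dependence on the initial labels by a leave-one-out construction. Zhang and Zhou (2020), Wang, Zhou and So (2020) and Liu, Wang and Yue (2026) prove uniform contraction bounds and use a growing number of iterations. The last of these also estimates the full block matrix. These results give sufficient conditions, and do not locate the point where a given number of iterations fails.

Two of our ideas come from the study of majority dynamics. A small coalition near a node can control its vote (Peleg, 2002), and expansion makes sets of errors shrink (Mossel et al., 2014; Zehmakan, 2020). For fixed $a/b$ these ideas already suggest the exponents above. Our contribution is the exact criterion, including the case $a/b\to1$, and its validity when the parameters are fitted to the corrupted labels. The bipartite failure is caused by a label voting for itself. Such self-influence is familiar in bipartite clustering (Florescu and Perkins, 2016; Ndaoud et al., 2022) and in high-dimensional $k$-means (Lederman et al., 2026). We find its exact threshold for the profile-pseudo likelihood update.

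Section 2 describes the model and the algorithm. Section 3 states the criterion and its consequences. Section 4 treats other local refinements and bipartite networks, and Section 5 discusses what remains open. Proofs are in the Supplementary Materials.

## 2 Profile-Pseudo Likelihood

Let $n=2m$, and let $c\in\{\pm1\}^n$ divide the nodes into communities $V_+$ and $V_-$ of size $m$. The adjacency matrix $A$ is symmetric. Its entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with mean $p=a/m$ if $c_i=c_j$ and $q=b/m$ otherwise. Write
$$d=a+b,\qquad \Delta=a-b,\qquad \theta=\Delta/d.$$
This is the undirected model of Wang et al. (2023), whose parameters are asymptotically half of ours. The results of Section 3 also hold for their directed model, where the parameters agree with ours.

For column labels $e\in\{\pm1\}^n$ and parameters $\Omega=(\pi,P)$ indexed by $k,l\in\{\pm1\}$, the log pseudo likelihood is
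$$\ell(\Omega,e)=\sum_i\log\sum_k\pi_k\prod_jP_{ke_j}^{A_{ij}}(1-P_{ke_j})^{1-A_{ij}}.$$
The algorithm increases it by three updates.

**E-step.** Set $\tau_{ik}\propto\pi_k\prod_jP_{ke_j}^{A_{ij}}(1-P_{ke_j})^{1-A_{ij}}$, with $\sum_k\tau_{ik}=1$.

**M-step.** Let $\pi_k$ be the average of $\tau_{ik}$ over the rows, and set
$$P_{kl}=\frac{\sum_{i,j}A_{ij}\tau_{ik}I(e_j=l)}{\sum_{i,j}\tau_{ik}I(e_j=l)}.$$

**Label step.** For all $j$ simultaneously, set
$$e_j=\arg\max_l\sum_{i,k}\tau_{ik}\{A_{ij}\log P_{kl}+(1-A_{ij})\log(1-P_{kl})\}.$$

Given $e^{(0)}$, the first parameters come from an M-step with $\tau_{ik}=I(e_i^{(0)}=k)$. An *iteration* runs EM from the current parameters and then takes one label step. We write $e^{(s)}$ for the labels after $s$ iterations. In Section 3, each EM loop may stop after any positive number of cycles, or return a limit point of its iterates.

The theory of Wang et al. (2023) concerns a simpler *fixed-parameter estimator*. It takes one E-step and one label step, with $\pi_k=1/2$, $P_{kk}=\hat a/m$ and $P_{k,-k}=\hat b/m$. Here $0<\hat b<\hat a<m$ and $\hat a/\hat b\ge\delta$ for a constant $\delta>1$. We cover this estimator as well.

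## 3 Consistency Results

We work under the following assumption.

**(A)** For a constant $\kappa$, we have $b<a\le\kappa b$. Moreover, $d=o(n)$ and $\Delta^2/(d\log n)\to\infty$.

Let $\mathcal E^\gamma$ be the set of label vectors that agree with $c$ on exactly $\gamma m$ nodes of each community. An event holds *with high probability* if its probability tends to one. We say that $s$ iterations *succeed uniformly* on a set $\mathcal E$ if, with high probability, $e^{(s)}=c$ for every $e^{(0)}\in\mathcal E$. They *fail* on $\mathcal E$ if, with high probability, some $e^{(0)}\in\mathcal E$ gives $e^{(s)}\notin\{c,-c\}$.

Let $F_{t,r}^{-1}$ be the quantile function of the $\mathrm{Bin}(t,r)$ distribution. Define
$$U(t,\rho)=\int_{1-\rho}^1F_{t,p}^{-1}(u)\,du,\qquad L(t,\rho)=\int_0^\rho F_{t,q}^{-1}(u)\,du,$$
and
$$R(t,\rho)=\frac{2m\{U(t,\rho)-L(t,\rho)\}}{t\Delta},\qquad t_s=\left\lceil(\Delta/2)^{2s-1}\right\rceil.$$

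To interpret these quantities, view an iteration as two rounds of voting among neighbors, each with margin $\Delta$. One wrong output can then be traced back to about $t_s$ wrong rows in the first round. To mislead $t$ rows of $V_+$, it is best to mislabel the nodes of $V_+$ with the most edges to those rows and the nodes of $V_-$ with the fewest. At error rate $\rho$, this removes a fraction $R(t,\rho)$ of their total margin.

**Theorem 1.** *Assume (A). Fix $s\ge1$ and $\gamma_0>1/2$, and let $\gamma=\gamma_n\in[\gamma_0,1]$. If $s\ge2$, assume also that $\Delta^4/d^3\to\infty$.*

*(i) If $\limsup R(t_s,1-\gamma)<1$, then $s$ iterations succeed uniformly on $\mathcal E^\gamma$.*

*(ii) If $\liminf R(t_s,1-\gamma)>1$, then $s$ iterations fail on $\mathcal E^\gamma$.*

*For $s=1$, part (i) also holds for the fixed-parameter estimator, simultaneously for all admissible $(\hat a,\hat b)$. Part (ii) holds for it whenever $\hat a=o(n)$.*

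The extra assumption for $s\ge2$ is automatic when $a/b$ is fixed. For a single initial vector chosen independently of $A$, the proof shows that one iteration suffices. The failure in (ii) is therefore due to dependence alone.

The criterion is simplest when the initial labels are accurate.

**Corollary 1.** *Assume (A), fix $s\ge1$, and let $k=o(n\theta^2)$ be an integer.*

*(i) If $\limsup k/(\Delta/2)^{2s}<1$, then $s$ iterations succeed uniformly on all label vectors, balanced or not, with at most $k$ errors in each community.*

*(ii) If $\liminf k/(\Delta/2)^{2s}>1$, then $s$ iterations fail on $\mathcal E^{1-k/m}$.*

Suppose that a fraction $C/d$ of each community is mislabeled. Then $k=o(n\theta^2)$ follows from (A), and the threshold for one iteration is
$$(a-b)^2(a+b)=2Cn. \tag{1}$$
On balanced labels, the fixed-parameter estimator with $\hat a=o(n)$ has the same threshold. For fixed $a/b$, the error rate $O(1/d)$ is the standard guarantee for spectral clustering (Lei and Rinaldo, 2015). By (1), that guarantee implies one-step strong consistency above degree of order $n^{1/3}$, and is insufficient below it.

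We next consider a fixed overlap. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Corollary 2.** *Under the assumptions of Theorem 1, let $\gamma_n\to\gamma\in(1/2,1)$ and set*
$$J=\frac{(\Delta/2)^{2s-1}(\sqrt a-\sqrt b)^2}{n}.$$

*(i) On $\mathcal E^{\gamma_n}$, $s$ iterations succeed uniformly if $J\to\infty$ and fail if $J\to0$.*

*(ii) If $a/b\to1$, they succeed uniformly when $\liminf J>J_\gamma$ and fail when $\limsup J<J_\gamma$, where*
$$J_\gamma=\frac{2\,\phi\{\Phi^{-1}(\gamma)\}^2}{(2\gamma-1)^2}.$$

Thus one iteration is uniformly strongly consistent at a fixed overlap only if $(a-b)^3\gtrsim n(a+b)$. In particular, the degree must be at least of order $\sqrt n$.

## 4 Extensions

### 4.1 Other local refinements

A different local voting rule cannot improve the exponents for fixed $a/b$. Call a rule $f(A,e)\in\{\pm1\}^n$ *$r$-local* if $f(A,-e)=-f(A,e)$ and its output at each node depends on $e$ only through the labels within graph distance $r$.

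**Proposition 1.** *Assume (A), fix $r\ge1$, and suppose $d^r=o(n)$. With high probability, every $r$-local rule has an input with at most $(1+o(1))d^r$ errors whose output is neither $c$ nor $-c$.*

With $r=2s$ and $a/b$ fixed, this has the same order as the bound in Corollary 1. The algorithm of Section 2 is not itself local, because its parameters depend on all the labels.

### 4.2 Bipartite networks

Now let $A$ have $N$ rows and $n=2m$ columns, with column labels $c$ as before. The row labels $z_i$ are independent uniform signs. Given these, the entries are independent Bernoulli variables with mean $a/m$ if $z_i=c_j$ and $b/m$ otherwise. We keep $a>b>0$ fixed. An example is an authorship network in which the rows are papers, each with a few authors.

Algorithm 3 of Wang et al. (2023) applies the updates of Section 2 to this matrix. Its first M-step uses separate initial row labels. We obtain these from $z$ by independent flips with a fixed probability in $[0,1/2)$. Each EM loop returns a limit point of its iterates.

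Put $a_\gamma=\gamma a+(1-\gamma)b$ and $b_\gamma=\gamma b+(1-\gamma)a$. Let $H$ be the difference of independent Poisson variables with means $a_\gamma$ and $b_\gamma$, and define
$$G(\gamma)=2\gamma(a+b)\,\mathbb E\left[\frac1{b_\gamma+a_\gamma(a_\gamma/b_\gamma)^H}\right].$$

**Theorem 2.** *Suppose $n\to\infty$ and $N/(n\log n)\to\infty$. Let $e^{(0)}\in\mathcal E^{\gamma_n}$ be deterministic, with $\gamma_n\to\gamma\in(1/2,1]$.*

*(i) If $G(\gamma)<1$, then $e^{(1)}=c$ with high probability.*

*(ii) If $G(\gamma)>1$, then with high probability $e^{(s)}=e^{(0)}$ for all $s\ge1$.*

*If $N/n^2\to\infty$, these conclusions hold simultaneously for all $e^{(0)}\in\mathcal E^{\gamma_n}$. Moreover, $G(\gamma)>1$ whenever*
$$(2\gamma-1)(\sqrt a-\sqrt b)^2<\tfrac12\log2. \tag{2}$$

For every $a$ and $b$, condition (2) gives a range of overlaps beyond random guessing from which the algorithm never moves. Adding rows does not help. If $(a,b)=(2,1)$, the condition holds for every $\gamma$. The algorithm then keeps its errors even if only two columns are mislabeled and every initial row label is correct. In contrast, case (i) applies for fixed $\gamma$ and $a/b$ once $a$ is large.

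The cause is that $\tau_i$ is computed from the current $e_j$ and is then used to choose the next $e_j$. If the entry $A_{ij}$ is left out of $\tau_i$ when column $j$ is scored, the same proof gives $e^{(1)}=c$ for every $\gamma>1/2$. This is the analogue of the hollowing of Ndaoud et al. (2022). We do not claim that the modified update keeps the ascent property.

## 5 Discussion

We have found how many data-dependent errors a fixed number of profile-pseudo likelihood iterations can correct, and when the bipartite algorithm corrects none. The initial vectors in Theorem 1(ii) are built from the neighborhood of one node. They show that an accuracy guarantee alone cannot justify a short refinement on a sparse network. They do not show that a particular initializer, such as spectral clustering, makes these errors.

Our results leave open the boundary cases $R\to1$ and $G=1$, degrees of exact order $\log n$, and unequal or more numerous communities. For $s\ge2$ and $\Delta=O(d^{3/4})$, we obtain the threshold only in the range of Corollary 1.

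# Supplementary Materials

In A1–A5 we assume (A) and put $\sigma=\sqrt{d\log n}$, so that $\log n\le\sigma=o(\Delta)$ for large $n$. The constant $C$ may change from line to line. Every $o(\cdot)$ term is bounded by a deterministic sequence that does not depend on the labels.

## A1 Preliminary lemmas

**Lemma 1.** *The function $R(t,\rho)$ is nonincreasing in $t$, and $tR(t,\rho)$ is nondecreasing in $t$. Moreover,*
$$R(t,\rho)\le2\rho+\frac4\Delta\sqrt{\frac{ma}t}, \tag{S1}$$
$$\min\{\rho,1-(1-p)^t\}\le U(t,\rho)\le\rho+\binom t2p^2. \tag{S2}$$

*Proof.* For $X\sim\mathrm{Bin}(t,p)$, the quantity $U$ is the maximum of $\mathbb E(Xg)$ over random variables $g\in[0,1]$ with mean $\rho$. It is attained by a function of $X$. Similarly, $L$ is the corresponding minimum for $\mathrm{Bin}(t,q)$. With $U^\circ=U-\rho tp$ and $L^\circ=\rho tq-L$,
$$R=2\rho+\frac{2m(U^\circ+L^\circ)}{t\Delta}. \tag{S3}$$

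For $t'>t$, obtain $X'$ from $X$ by adding $t'-t$ independent trials. Then
$$\mathbb E(X'-t'p\mid X)=X-tp,\qquad\mathbb E(X/t\mid X')=X'/t'.$$
Using the optimal $g$ for $X$ in the problem for $X'$ shows that $U^\circ$ is nondecreasing in $t$. Using the optimal $g$ for $X'$ in the problem for $X$ shows that $U^\circ/t$ is nonincreasing. The same holds for $L^\circ$, and both monotonicity claims follow from (S3).

The Cauchy–Schwarz inequality gives $U^\circ,L^\circ\le\sqrt{tp}$, and hence (S1). Finally, (S2) follows from $I(X\ge1)\le X\le1+\binom X2$. ∎

We use the Bernstein form of the bounded differences inequality (McDiarmid, 1998). Let $f$ be a function of independent Bernoulli variables whose means sum to $v$. If changing one variable changes $f$ by at most one, then
$$\mathbb P(f-\mathbb Ef\ge y)\le\exp\{-y^2/(2v+2y/3)\}. \tag{S4}$$

**Lemma 2.** *Let $X_1,\dots,X_m$ be independent $\mathrm{Bin}(t,r)$ variables, where $t\ge1$ and $r\in\{p,q\}$. Let $\widehat F^{-1}$ be their empirical quantile function. With probability at least $1-n^{-3t}$,*
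$$D:=m\int_0^1|\widehat F^{-1}(u)-F_{t,r}^{-1}(u)|\,du\le Ct\sigma.$$
*In particular, for every $k$, the sum of the $k$ largest variables is within $Ct\sigma$ of $mU(t,k/m)$ when $r=p$. The sum of the $k$ smallest is within $Ct\sigma$ of $mL(t,k/m)$ when $r=q$.*

*Proof.* Write $F=F_{t,r}$. The area between two quantile functions equals the area between the distribution functions, so $D=m\sum_{x\ge0}|\widehat F(x)-F(x)|$. Therefore
$$\mathbb ED\le\sum_{x\ge0}\sqrt{mF(x)\{1-F(x)\}}\le C\sqrt{mtr}.$$
For $tr\le1$, the last bound follows from $1-F(x)\le(tr)^{x+1}/(x+1)!$. For $tr>1$, it follows from the fourth moment bound $F(x)\{1-F(x)\}\le\min\{1,4(tr)^2/(x-tr)^4\}$.

Changing one of the $mt$ underlying trials changes $D$ by at most one. Now apply (S4) with $v=mtr\le td$ and $y=3t\sigma$. ∎

Write $A(T,K)=\sum_{i\in T,j\in K}A_{ij}$. Part (c) of the next lemma is a discrepancy bound of the kind used by Feige and Ofek (2005), with the exact leading term.

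**Lemma 3.** *With high probability, the following statements hold.*

*(a) Every node has $a+O(\sigma)$ neighbors in its own community and $b+O(\sigma)$ in the other.*

*(b) $|u^\top(A-\mathbb EA)v|\le Cn\sigma$ for all $u,v\in[0,1]^n$.*

*(c) Let $T$ and $K$ be any sets of sizes $t\ge1$ and $k$, each contained in one community. If the communities are the same, then $A(T,K)\le mU(t,k/m)+Ct(\sigma+tp)$. If they differ, then $A(T,K)\ge mL(t,k/m)-Ct\sigma$.*

*Proof.* Parts (a) and (b) follow from Bernstein's inequality and a union bound. In (b), it suffices to consider the $4^n$ pairs of binary vectors.

For (c), fix $T$. The counts $X_j=\sum_{i\in T}A_{ij}$, $j\notin T$, are independent binomials. For $j\in T$, let $X_j$ be auxiliary independent $\mathrm{Bin}(t,p)$ variables. Lemma 2 gives the lower bound directly. It also gives the upper bound, up to the additional term $A(T,T)$. By Bernstein's inequality, this term is at most $C(t^2p+t\log n)$ with probability at least $1-n^{-3t}$. A union bound over $t$ and the at most $n^t$ choices of $T$ completes the proof. ∎

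## A2 Reduction of an iteration to two votes

This section is deterministic on the event of Lemma 3. Fix $\eta\in(0,1/4)$. For $y\in[-1,1]^n$, define the set of wrong entries and the set of nodes with a small margin:
$$\mathrm{Err}(y)=\{i:|y_i-c_i|>n^{-2}\},\qquad B(y)=\{i:c_i(Ay)_i<\eta\Delta\}.$$
For a set $K$, write $|K|_*=\max(|K\cap V_+|,|K\cap V_-|)$.

**Lemma 4.** *If $|\mathrm{Err}(y)|_*\le k=o(n\theta^2)$, then $|B(y)|_*\le(1+2\eta)\,2k/\Delta$.*

*Proof.* Let $t=\lfloor(1+2\eta)2k/\Delta\rfloor+1$. Suppose that $B(y)\cap V_+$ contains a set $T$ of size $t$, and put $K=\mathrm{Err}(y)\cap V_+$. Since $y\ge-1$ on $V_-$, Lemma 3(a) gives
$$t\eta\Delta>\sum_{i\in T}(Ay)_i\ge t\Delta-2A(T,K)-Ct\sigma.$$
By Lemma 3(c) and (S2),
$$2A(T,K)\le2k+t(t-1)pa+Ct(\sigma+tp).$$
Here $(t-1)pa\le3ka^2/(m\Delta)=o(\Delta)$, and so also $tp=o(\Delta)$. Dividing by $t\Delta$ gives $1-\eta\le(1+2\eta)^{-1}+o(1)$, which is false for large $n$. The argument for $V_-$ is the same. ∎

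Call $\Omega$ *$\alpha$-regular* if
$$\pi_k=\tfrac12+o(1),\qquad nP_{kl}=d+kl\,\alpha\Delta+o(\Delta).$$
We consider only values $\alpha\le1$ that are bounded away from zero. Write $\mu_i=\tau_{i+}-\tau_{i-}$.

**Lemma 5.** *Let $\gamma\in[\gamma_0,1]$ and $\varepsilon=2\gamma-1$. Suppose that the labels $x$ differ from a member of $\mathcal E^\gamma$ in $o(n\theta)$ places, and that $|B(x)|=o(n\theta)$. The initial parameters computed from $x$ are $\varepsilon^2$-regular. An iteration started from $x$ and any regular parameters has the following properties.*

*(a) After each E-step, $|\mu_i-\operatorname{sign}(Ax)_i|\le n^{-2}$ whenever $|(Ax)_i|\ge\eta\Delta$.*

*(b) After each M-step, the parameters are $\varepsilon$-regular.*

*(c) The new labels satisfy $x'_j=\operatorname{sign}(A\mu)_j$ whenever $|(A\mu)_j|\ge\eta\Delta$.*

*In particular, $\mathrm{Err}(\mu)\subseteq B(x)$ and $\mathrm{Err}(x')\subseteq B(\mu)$.*

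*Proof.* We have $n\,\mathbb EA=d\mathbf1\mathbf1^\top+\Delta cc^\top$. The classes of $x$ have sizes $n_l=m+o(n\theta)$, and the sum of $c$ over class $l$ is $l\varepsilon m+o(n\theta)$. The claim about the initial parameters now follows from Lemma 3(b).

Consider an E-step with $\alpha$-regular parameters. Let $d_i$ be the degree of node $i$, and put $h=(Ax)_i$. The node has $b_l=(d_i+lh)/2$ neighbors in class $l$. Its log odds equal $\log(\pi_+/\pi_-)$ plus
$$\sum_{k,l}k\{b_l\log P_{kl}+(n_l-b_l)\log(1-P_{kl})\}. \tag{S5}$$
At the point $nP_{kl}=d+kl\alpha\Delta$, this sum equals $wh+O(|n_+-n_-|\Delta/n)=wh+o(\theta\Delta)$, where
$$w=\operatorname{logit}\frac{d+\alpha\Delta}n-\operatorname{logit}\frac{d-\alpha\Delta}n\asymp\theta.$$
Between this point and the actual parameters we have $P_{kl}\asymp d/n$, because $a\le\kappa b$. The derivative of (S5) in $P_{kl}$ therefore has magnitude
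$$\frac{|b_l-n_lP_{kl}|}{P_{kl}(1-P_{kl})}\le\frac{Cn(|h|+\Delta)}d.$$
The two parameter values differ by $o(\Delta/n)$. Hence the log odds are
$$w\{h+o(|h|+\Delta)\}. \tag{S6}$$
Since $w\Delta\asymp\Delta^2/d\gg\log n$, part (a) holds for this E-step.

It follows that $\|\mu-c\|_1\le2|B(x)|+n^{-1}=o(n\theta)$. All degrees are at most $2d$. Replacing $\tau$ by the true labels thus changes each M-step numerator by $o(n\Delta)$. By Lemma 3(b), the numerator for $P_{kl}$ is $m^2(d+kl\varepsilon\Delta)/n+o(n\Delta)$. Its denominator is $m^2\{1+o(\theta)\}$. This proves (b) for the next M-step.

The error bound just obtained does not depend on the error in the preceding parameters. Thus (a) and (b) hold by induction for every cycle, with common bounds, and they pass to limit points.

Finally, the difference between the two scores in the label step has the form (S5) with $P$ transposed. The class sizes are now $\sum_i\tau_{il}=m+o(n\theta)$, and $h=(A\mu)_j$. The expansion (S6) applies again and gives (c). ∎

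For a fixed $e\in\mathcal E^\gamma$, Bernstein's inequality gives $c_i(Ae)_i=\varepsilon\Delta+O(\sigma)$ for all $i$, with high probability. For small $\eta$, the set $B(e)$ is then empty, and Lemmas 4 and 5 give $e^{(1)}=c$. This proves the remark after Theorem 1.

## A3 Proof of Theorem 1

Put $\rho=1-\gamma$. The constant $\eta$ is taken sufficiently small in terms of $s$, $\gamma_0$ and the gap between $R$ and one. The additional assumption for $s\ge2$ says that
$$nd/\Delta^2=o(n\theta^2). \tag{S7}$$

**Part (i).** Suppose $R(t_s,\rho)\le1-\zeta$ for a constant $\zeta>0$. Set $t=\lceil(1-\zeta/2)t_s\rceil$. Lemma 1 gives $R(t,\rho)\le1-\zeta/2$.

If $s\ge2$, use (S7) to choose integers $\bar t$ with $nd/\Delta^2\ll\bar t\ll n\theta^2$, and replace $t$ by $\min(t,\bar t)$. By (S1), $R(\bar t,\rho)\le2(1-\gamma_0)+o(1)$. If $s=1$, then $t=O(\Delta)=o(n\theta)$ because $d=o(n)$. In both cases,
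$$R(t,\rho)\le1-2\eta,\qquad t=o(n\theta),\qquad tp=o(\Delta).$$

Let $e\in\mathcal E^\gamma$ have error sets $K_\pm\subseteq V_\pm$. For every $T\subseteq V_+$ of size $t$, Lemma 3 gives
$$\sum_{i\in T}(Ae)_i=\sum_{i\in T}(Ac)_i-2A(T,K_+)+2A(T,K_-)\ge t\Delta\{1-R(t,\rho)-o(1)\}>t\eta\Delta.$$
The symmetric bound holds in $V_-$, so $|B(e)|_*<t$. By Lemma 5, the first EM loop ends with $|\mathrm{Err}(\mu)|_*<t$.

If $s=1$, then $c_j(A\mu)_j\ge\Delta-2t-o(\Delta)\ge\eta\Delta$ for every $j$. Hence $e^{(1)}=c$.

If $s\ge2$, apply Lemmas 4 and 5 to the remaining $2s-1$ votes. All error sets have size $o(n\theta^2)$, so Lemma 5 applies with $\gamma=1$ from the second iteration onward. We obtain
$$|\mathrm{Err}(e^{(s)})|_*\le t\left\{\frac{2(1+2\eta)}\Delta\right\}^{2s-1}\le(1-\zeta/2+o(1))(1+2\eta)^{2s-1}<1.$$
All of these bounds hold simultaneously for $e\in\mathcal E^\gamma$.

**Part (ii).** Let $r=2s-1$ and $g=\lceil(1+2\eta)\Delta/2\rceil$. By (S1), the hypothesis forces $t_s=O(nd/\Delta^2)$. Thus $g^r=o(n\theta^2)$ when $s\ge2$. This is the only use of (S7) in this part. When $s=1$, we have $g=o(n\theta)$.

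*Step 1: the rows to be misled.* Fix $v\in V_+$ and put $T_0=\{v\}$. For $j=0,\dots,r-1$, reveal all edges at $T_j$. For each node of $T_j$, choose $g$ neighbors in $V_+\setminus(T_0\cup\dots\cup T_j)$. Let $T_{j+1}$ be the union of these choices. The relevant entries have not been revealed earlier, and each node has $(1-o(1))a$ such neighbors in expectation. The choices are therefore possible with high probability.

Put $T=T_r$, $t=|T|\le g^r$ and $W=T_0\cup\dots\cup T_r$. Then $|W|\le2g^r$, so $|W|p=o(\Delta)$. By Lemma 1,
$$R(t,\rho)\ge R(g^r,\rho)\ge R(t_s,\rho)\,t_s/g^r\ge1+2\eta.$$
When $T_j$ is chosen, its edges to nodes outside the earlier layers are unrevealed. Hence, with high probability, every node in $T$ or outside $W$ has $O(g^rp+\log n)=o(\Delta)$ neighbors in $W$.

*Step 2: the initial labels.* For $j\notin W$, put $X_j=\sum_{i\in T}A_{ij}$. For $j\in W$, let $X_j$ be auxiliary independent $\mathrm{Bin}(t,p)$ variables. Given the edges revealed in Step 1, all the $X_j$ are independent binomials.

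Obtain $e\in\mathcal E^\gamma$ from $c$ by flipping the $\rho m$ nodes of $V_+$ with the largest $X_j$ and the $\rho m$ nodes of $V_-$ with the smallest. Break ties by index. By Lemma 2, with high probability,
$$\sum_jX_je_j=t\Delta\{1-R(t,\rho)\}+O(t\sigma),\qquad\sum_jX_j\le2td.$$
The auxiliary variables have total mean $t|W|p$. By Markov's inequality they contribute $o(t\Delta)$ with high probability.

Condition on all the $X_j$, which determine $e$. For a fixed $i\in T$, the entries $A_{ij}$, $j\notin W$, are then independent with means $X_j/t$. The entries with both indices outside $W$ keep their original law. Bernstein's inequality and a union bound give, with high probability,
$$(Ae)_i=\Delta\{1-R(t,\rho)\}+o(\Delta)\le-\eta\Delta\qquad(i\in T),$$
$$c_i(Ae)_i=(2\gamma-1)\Delta+o(\Delta)\ge\eta\Delta\qquad(i\notin W).$$
Thus $B(e)\subseteq W$. By Lemma 5, the first EM loop returns a vector $\mu$ within $n^{-2}$ of $-1$ on $V_-\cup T_r$.

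*Step 3: propagation of the error.* Suppose that $y\in[-1,1]^n$ is within $n^{-2}$ of $-1$ on $V_-\cup T_j$, where $j\ge1$. Lemma 3(a) gives
$$(Ay)_i\le-\Delta+o(\Delta)\quad(i\in V_-),\qquad(Ay)_i\le\Delta-2g+o(\Delta)\quad(i\in T_{j-1}).$$
Both bounds are at most $-\eta\Delta$. By Lemma 5, the next vote is within $n^{-2}$ of $-1$ on $V_-\cup T_{j-1}$. When $s\ge2$, Lemma 4 keeps all error sets and small-margin sets of size $o(n\theta^2)$, so Lemma 5 remains applicable. After $r$ such votes, $e^{(s)}=-1$ on $V_-\cup\{v\}$. Hence $e^{(s)}\notin\{c,-c\}$.

**The fixed-parameter estimator.** Put $\hat p=\hat a/m$, $\hat q=\hat b/m$ and $\beta=\operatorname{logit}\hat p-\operatorname{logit}\hat q\ge\log\delta$. For balanced $e$, the E-step gives $\mu_i=\tanh\{\beta(Ae)_i/2\}$. This satisfies Lemma 5(a), since $\Delta\gg\log n$. The new label of node $j$ is the sign of
$$(A\mu)_j-\lambda\sum_i\mu_i=(Ac)_j+\sum_i(A_{ij}-\lambda)(\mu_i-c_i),$$
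where $\lambda=\beta^{-1}\log\{(1-\hat q)/(1-\hat p)\}\in(\hat q,\hat p)$.

In part (i), $c_j$ times this expression is at least $\Delta-2(1-\lambda)t-2\lambda t-o(\Delta)>0$, for every $\lambda\in(0,1)$. In part (ii), $|\sum_i\mu_i|=O(\Delta)$ and $\lambda=o(1)$. The centering term is then $o(\Delta)$, and Step 3 is unchanged.

**The directed model.** Here Lemma 3 holds for both $A$ and $A^\top$, and the label step uses $A^\top\mu$. In Step 1, choose in-neighbors and out-neighbors alternately, beginning with in-neighbors of $v$. The rest of the proof is the same. ∎

## A4 Proofs of Corollaries 1 and 2

**Corollary 1.** For (i), suppose $k\le(1-\zeta)(\Delta/2)^{2s}$. Apply Lemma 4 to all $2s$ votes, together with Lemma 5 at $\gamma=1$. The final number of errors per community is at most $(1-\zeta)(1+2\eta)^{2s}<1$.

The hypothesis of Theorem 1(i) also holds, which covers the fixed-parameter estimator. To see this, take $t=\lfloor2k/\{(1-\zeta/2)\Delta\}\rfloor+1\le t_s$. Lemma 1 gives
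$$R(t_s,k/m)\le R(t,k/m)\le\frac{2k}{t\Delta}+\frac{(t-1)pa}\Delta\le1-\zeta/2+o(1).$$

For (ii), we have $t_s=O(k/\Delta)$. Therefore $t_s=o(n\theta^2)$ and $t_sp\to0$. It follows that $L(t_s,k/m)=0$ for large $n$, and (S2) gives
$$R(t_s,k/m)\ge\min\left\{\frac{2k}{t_s\Delta},\ (2-o(1))\frac a\Delta\right\}. \tag{S8}$$
The lower limit exceeds one. The proof of Theorem 1(ii) now applies without (S7), because $t_s=o(n\theta^2)$ is already known. ∎

**Corollary 2.** We begin with (ii). Suppose first that $t_sp\to\infty$. The central limit theorem, with uniform integrability from the second moment, gives
$$U^\circ\sim\phi\{\Phi^{-1}(\gamma)\}\sqrt{t_sp},\qquad L^\circ\sim\phi\{\Phi^{-1}(\gamma)\}\sqrt{t_sq}.$$
By (S3),
$$R(t_s,1-\gamma_n)=2(1-\gamma_n)+\frac{2\phi\{\Phi^{-1}(\gamma)\}+o(1)}{\sqrt{2J}},$$
and Theorem 1 gives the threshold $J_\gamma$.

If $t_sp$ is bounded along a subsequence, then $J\asymp\theta^2t_sp\to0$ along it. The same expansion at $t'=\lceil1/(p\theta)\rceil\ge t_s$ gives $R(t',1-\gamma_n)\to\infty$. Failure follows from the monotonicity of $R$.

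For (i), we have $J\asymp t_s\Delta^2/(nd)$, so success for $J\to\infty$ follows from (S1). If $J\to0$, pass to a subsequence on which $\theta$ converges. If its limit is zero, use (ii). Otherwise $t_sp\to0$, and (S8) holds with $k=(1-\gamma_n)m$ and gives $R\ge2-o(1)$. ∎

## A5 Proof of Proposition 1

By Lemma 3(a), every ball of radius $r$ has at most $M=(1+o(1))d^r<n$ nodes. Suppose that a rule returns $\pm c$ on every input with at most $M$ errors. Changing one input label changes at most $M$ outputs, so the output is the same on all these inputs.

Now flip $c$ on the ball around a node $v$. This input has at most $M$ errors and agrees with $-c$ on the ball. Its output at $v$ is therefore $f_v(A,-c)=-f_v(A,c)$, a contradiction. ∎

## A6 Proof of Theorem 2

Write $e=e^{(0)}$ and use the scaled parameters $\lambda_{kl}=mP_{kl}$. The rows are independent and identically distributed. Their numbers of edges to the two classes of $e$ converge, in distribution and in all moments, to a mixture of two pairs of independent Poisson variables. This mixture has parameters
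$$\Omega^*:\qquad\pi_k=\tfrac12,\quad\lambda_{kk}=a_\gamma,\quad\lambda_{k,-k}=b_\gamma.$$

**Step 1: the EM loop.** Let $\mathcal M$ be the population EM map for this mixture. The empirical EM map is formed from ratios of row averages. On a compact set of interior parameters, the summands are bounded by $1+d_i$ and are Lipschitz in $\Omega$ with constant $C(1+d_i)^2$, where $d_i$ is the row degree. The law of large numbers on a finite net shows that the empirical map converges to $\mathcal M$ in probability, uniformly on such sets.

The initial parameters converge in probability to a point of the curve
$$\pi_k=\tfrac12,\qquad\lambda_{kl}=\tfrac d2(1+kl\,\vartheta),$$
with $0<\vartheta\le\vartheta^*:=(a_\gamma-b_\gamma)/d$. By symmetry, $\mathcal M$ preserves this curve and acts on it as
$$\vartheta\mapsto d^{-1}\,\mathbb E\{H\tanh(H\operatorname{artanh}\vartheta)\}.$$
This map fixes $0$ and the true value $\vartheta^*$. With $x=\operatorname{artanh}\vartheta$, the derivative of $\tanh(hx)$ in $\vartheta$ is $h\cosh^2(x)/\cosh^2(hx)$. It is constant for $h=1$ and strictly decreasing for $h\ge2$. The map is therefore increasing and strictly concave, and the orbit of the initial point converges to $\vartheta^*$.

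We also need stability in directions off the curve. The Jacobian of $\mathcal M$ at $\Omega^*$ is $I-I_{\rm com}^{-1}I_{\rm obs}$, where $I_{\rm obs}\preceq I_{\rm com}$ are the observed-data and complete-data Fisher information matrices (Dempster et al., 1977). A null direction of $I_{\rm obs}$ would give affine functions $g_\pm$, not both zero, with
$$(a_\gamma/b_\gamma)^{y_1-y_2}g_+(y)+g_-(y)=0\qquad\text{for all }y\in\mathbb Z_{\ge0}^2.$$
Letting $y_1\to\infty$ for each $y_2$ forces $g_+=0$, and then $g_-=0$. Thus $I_{\rm obs}$ is positive definite, and the eigenvalues of the Jacobian lie in $[0,1)$.

In a suitable norm, $\mathcal M$ therefore contracts the closed ball $\mathcal B_\zeta$ of radius $\zeta$ around $\Omega^*$, for every sufficiently small fixed $\zeta$. With high probability, the empirical map sends $\mathcal B_\zeta$ into itself, and its orbit enters $\mathcal B_\zeta$ after a bounded number of cycles. All limit points lie in this ball.

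**Step 2: the label step.** Put $\beta=\log(a_\gamma/b_\gamma)$ and $\mu_i^*=\tanh\{\beta(Ae)_i/2\}$. The score of label $+1$ minus that of label $-1$, for column $j$, is
$$D_j=\sum_{i,k}A_{ij}\tau_{ik}(\operatorname{logit}P_{k+}-\operatorname{logit}P_{k-})+N\sum_k\pi_k\log\frac{1-P_{k+}}{1-P_{k-}}.$$
The second term vanishes at $\Omega^*$ and is $O(\zeta N/n)$ on $\mathcal B_\zeta$. On this ball the logit difference is $k\beta+O(\zeta+1/n)$, and $|\mu_i-\mu_i^*|\le\min\{2,C(\zeta+1/n)(1+d_i)\}$.

Any bounded function of a row, multiplied by $A_{ij}$, has variance $O(1/n)$. Since $N/n\gg\log n$, Bernstein's inequality shows that with high probability, for all $j$ and all parameters in the ball,
$$\frac nN\,c_jD_j=\beta\,n\,\mathbb E(A_{1j}c_j\mu_1^*)+O(\zeta)+o(1). \tag{S9}$$

Given $z_1$ and $A_{1j}=1$, the variable $(Ae)_1$ converges in law to $z_1H+e_j$. Define
$$u=\mathbb E\tanh\{\beta(H+1)/2\},\qquad v=\mathbb E\tanh\{\beta(H-1)/2\}.$$
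Then $n\,\mathbb E(A_{1j}c_j\mu_1^*)$ tends to $au-bv$ if $e_j=c_j$, and to $av-bu$ if $e_j\ne c_j$.

**Step 3: the signs of the two limits.** Let $f_+$ be the mass function of $H$, and put $f_-(h)=f_+(-h)$. Then $f_+(h)/f_-(h)=e^{\beta h}$. Set
$$\psi=2\sum_h\frac{f_+(h)f_-(h)}{a_\gamma f_+(h)+b_\gamma f_-(h)},$$
so that $G(\gamma)=\gamma d\psi$. The identity $1-\tanh(x/2)=2/(1+e^x)$ gives $u=1-b_\gamma\psi$. After the substitution $h\mapsto-h$, it also gives $v=1-a_\gamma\psi$. Consequently,
$$au-bv=\Delta\{1-(1-\gamma)d\psi\},\qquad av-bu=\Delta\{1-G(\gamma)\}.$$
A weighted harmonic mean is at most the corresponding arithmetic mean, so $d\psi\le2$. The first limit is therefore positive.

Take $\zeta$ small in (S9). Every correct label is kept. Every wrong label is corrected if $G(\gamma)<1$, and is kept if $G(\gamma)>1$. In the latter case, the next EM loop uses the same labels and starts in $\mathcal B_\zeta$. On the same event, it stays in the ball and again changes no label. Induction proves (ii).

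For a fixed tolerance, the concentration bounds above fail with probability at most $Cn\exp(-c_0N/n)$, for some $c_0>0$. The one exception is the bound on the average of $(1+d_i)^2$, which does not involve $e$. If $N/n^2\to\infty$, a union bound over the at most $2^n$ initial vectors gives the uniform statement.

If $A_{ij}$ is left out of $\tau_i$ when column $j$ is scored, both $u$ and $v$ are replaced by $\mathbb E\tanh(\beta H/2)>0$. Both limits are then positive, which proves the remark after Theorem 2.

**Step 4: bounds on $G$.** We have
$$\sum_h\sqrt{f_+(h)f_-(h)}=\mathbb Ee^{-\beta H/2}=\exp\{-(\sqrt{a_\gamma}-\sqrt{b_\gamma})^2\}.$$
Let $\varepsilon=2\gamma-1$. Since $\sqrt{a_\gamma}+\sqrt{b_\gamma}\ge\sqrt a+\sqrt b$, we have $\sqrt{a_\gamma}-\sqrt{b_\gamma}\le\varepsilon(\sqrt a-\sqrt b)$. The Cauchy–Schwarz inequality now yields
$$G(\gamma)\ge2\gamma\Big(\sum_h\sqrt{f_+(h)f_-(h)}\Big)^2\ge(1+\varepsilon)\exp\{-2\varepsilon^2(\sqrt a-\sqrt b)^2\}.$$
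Because $\log(1+\varepsilon)\ge\varepsilon\log2$ on $[0,1]$, condition (2) implies $G(\gamma)>1$.

In the other direction, the arithmetic–geometric mean inequality in the denominator of $\psi$ gives
$$G(\gamma)\le\frac{\gamma d}{\sqrt{a_\gamma b_\gamma}}\exp\{-(\sqrt{a_\gamma}-\sqrt{b_\gamma})^2\}.$$
This tends to zero as $a\to\infty$ with $\gamma$ and $a/b$ fixed, so both cases of the theorem occur. ∎
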